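# STRUCTURING CAUSAL TREES FROM PAIRWISE DISTRIBUTIONS WITHOUT NORMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu and Pearl showed that a normal causal tree is determined, among normal trees, by the pairwise dependencies of its leaves. This paper removes normality from both sides of that statement. The competing trees may have arbitrary hidden variables and arbitrary links, subject to a completeness condition. The generating tree may be linear with light-tailed noise of any shape, or may have monotone analytic links with bounded noise of any shape. We show that the pairwise distributions still determine the topology and every internal distribution. For triplets with log-concave noise we find the exact condition on the tails under which pairs suffice. We also show that pairwise normal leaves force the whole tree to be normal.

## I. INTRODUCTION

A causal tree explains the dependencies among observed variables by placing them at the leaves of a tree whose internal nodes are hidden. Such an explanation can be trusted only if the observations single it out. [Xu and Pearl, 1987] proved that a jointly normal tree can be recovered entirely from pairs of leaves. [Shiers et al., 2016] described the correlation matrices of such trees exactly, and noted that the same constraints hold for linear trees with non-normal noise.

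Outside the normal family, earlier work gives up part of this conclusion. With finitely many states, pairs determine the topology, but the conditional distributions in general require triplets [Chang, 1996]. The nonparametric treatments of [Allman et al., 2009] and [Song et al., 2014] keep the hidden states finite and also use triplets. [Hu and Schennach, 2008] study one continuous hidden variable under completeness assumptions, again through triplets. Pairs do suffice in [Kotlarski, 1967] and [Gassiat et al., 2022], but there the competing models must themselves have additive independent noise.

We show that pairs determine the whole tree when no functional form, distribution or dimension is imposed on its competitors. The main result is Theorem 4. By Theorem 5 it applies to all normal trees, and so contains the recovery theorem of Xu and Pearl. It also applies to two large families of non-normal trees, one of them nonlinear. Theorem 3 shows that a restriction on the tails of the noise is necessary. Theorem 6 derives the normality of hidden variables from that of observed pairs, and Theorem 7 treats bounded linear trees of every shape.

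Two ideas are borrowed. Matching a function of one leaf to a function of another is the bridge-function device of [Miao et al., 2018], which [Ying et al., 2025] used to generalize the tetrad equations. Nonnegativity is known to remove the ambiguity of certain matrix factorizations [Donoho and Stodden, 2003]. The closest use of it is in [Zheng and Zhou, 2026], where Hardy's uncertainty principle shows that an infinite exchangeable sequence with one normal pair is normal. Our Lemma 2 extends that result beyond the normal case.

## II. THEORETICAL BACKGROUND

### A. Nomenclature and Problem Statement

All variables take values in standard Borel spaces. Equalities and one-to-one maps are understood up to null sets.

A *causal tree* has leaves $x_1,\dots,x_n$, $n\ge3$, and hidden internal nodes. Given any node, the branches at that node are independent. A node *separates* two others if they lie on different branches at it. The *center* of three leaves is the node that separates each pair of them. Every causal tree is assumed to satisfy the following conditions.

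a) Each hidden variable has at least three neighbors.

b) No two leaves are independent.

c) If $v,w$ are adjacent hidden variables and $\varphi(v)=\chi(w)$, then this common value is constant.

In a normal tree, c) says that adjacent hidden variables are not perfectly correlated. Two causal trees are *equivalent* if they have the same topology, and the same joint distribution once each hidden variable is relabeled by a one-to-one function.

For any nodes $v,w$ define

$$P_{wv}:L^2(v)\to L^2(w),\qquad P_{wv}f=E[f(v)\mid w].$$

We write $i$ for $x_i$ in subscripts. The operator $P_{wv}$ is a contraction, preserves nonnegativity, and has adjoint $P_{vw}$. The product rule for correlations takes the form

$$P_{wv}=P_{wu}P_{uv}\quad\text{for every } u \text{ on the path from } v \text{ to } w. \tag{1}$$

A leaf $x_i$ is *complete* for $w$ if $P_{iw}$ is injective or, equivalently, if $P_{wi}$ has dense range. For finitely many hidden states this is the usual full-rank condition. A causal tree is *regular* if each hidden variable is the center of at least one triplet of leaves that are all complete for it. Some such requirement is unavoidable, because the single hidden variable $w=(x_1,\dots,x_n)$ makes any leaves conditionally independent.

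Our problem is to decide, for a given causal tree, whether every regular tree with the same pairwise leaf distributions is equivalent to it.

A random vector $m\in\mathbb R^d$ is *sub-Gaussian* if $Ee^{s\cdot m}\le Ce^{c|s|^2}$ for some $C,c$ and all $s$. In that case the functions $e^{s\cdot m}$, with $s$ in any nonempty open set, span a dense subspace of $L^2(m)$. Indeed, if $\varphi$ is orthogonal to them, the entire function $E[\varphi e^{z\cdot m}]$ vanishes identically, and Fourier uniqueness gives $\varphi=0$.

**Lemma 1:** Let $v,w$ be distinct hidden variables, and let $v$ separate $x_k$ from $w$. Then $\|P_{wk}f\|<\|P_{vk}f\|$ for some $f$.

*Proof.* If $x_k$ were independent of $v$, it would be independent of the leaves on the other branches at $v$, contrary to b). So $\varphi=P_{vk}f$ is nonconstant for some $f$. Let $u$ be the neighbor of $v$ toward $w$, which is hidden. The equality $\|P_{uv}\varphi\|=\|\varphi\|$ would give $\varphi(v)=E[\varphi\mid u]$, contrary to c). Hence $\|P_{wk}f\|\le\|P_{uv}\varphi\|<\|\varphi\|$. ∎

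### B. A Theorem on Entire Functions

A nonzero entire function $\Phi$ of exponential type has a *conjugate diagram* $\Delta(\Phi)$. This is the compact convex subset of $\mathbb C$ such that

$$\max_{u\in\Delta(\Phi)}\operatorname{Re}(ue^{i\theta})=\limsup_{r\to\infty}r^{-1}\log|\Phi(re^{i\theta})|\quad\text{for all }\theta .$$

Let $H(\Omega)$ denote the holomorphic functions on $\Omega$. The following facts are classical.

**Theorem 1:** Let $\nu\neq0$ be a finite positive measure with compact support in $\mathbb R$. Let $K$ be the convex hull of its support, and let $G(z)=\int e^{zu}\,d\nu(u)$.

a. Let $F$ be entire and bounded on the real axis. If $|F(z)|\le Ce^{c(\operatorname{Re}z)^2}$, or if $F$ has exponential type zero, then $F$ is constant.

b. $\Delta(G)=K$. If $\Phi\ne0$ is entire of exponential type and $\Phi/G$ is entire, then $\Phi/G$ has exponential type and $\Delta(\Phi)=K+\Delta(\Phi/G)$.

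c. For open convex $\Omega\subset\mathbb C$, the map $f\mapsto\int f(\cdot+u)\,d\nu(u)$ sends $H(\Omega+K)$ onto $H(\Omega)$.

The first case of part a underlies the theorem of [Hardy, 1933]. For $\delta>0$ and $\theta<\pi/2$ close enough to $\pi/2$, the function $F(z)e^{i\delta z^2}$ is bounded by $\max(C,\sup_{\mathbb R}|F|)$ on the rays $\arg z=0$ and $\arg z=\theta$. The Phragmén–Lindelöf principle gives the same bound between them. One lets $\theta\to\pi/2$ and then $\delta\to0$, treats the other quadrants by reflection, and applies Liouville's theorem.

The second case of part a, and part b, are in [Levin, 1964, Chs. I, III, V]. The diagrams add because $G$ is bounded on the imaginary axis and therefore has completely regular growth.

For part c, Pólya's theorem [Levin, 1964, Ch. I] identifies the dual of $H(\Omega)$ with the entire functions of exponential type whose diagram lies in $\Omega$. The transpose of our map is multiplication by $G$, which is injective. By convexity, $K+\Delta\subset K+\Omega$ implies $\Delta\subset\Omega$. Part b then shows that the range of the transpose consists of exactly those elements that vanish, with multiplicity, at the zeros of $G$. This range is weak* closed, so the map is onto [Trèves, 1967, Theorem 37.2].

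## III. STAR-DECOMPOSABLE TRIPLETS OF ARBITRARY VARIABLES

Let two stars on $x_1,x_2,x_3$, with centers $w$ and $w'$, have the same pairwise distributions. Then

$$P_{iw}P_{wj}=P_{ij}=P_{iw'}P_{w'j},\qquad i\ne j. \tag{2}$$

Assume that all three leaves are complete for $w'$, and that the ranges of $P_{w1}$ and $P_{w2}$ have dense intersection in $L^2(w)$.

Take $\varphi=P_{w1}f=P_{w2}g$ in this intersection. Then $P_{31}f=P_{32}g$. Since $P_{3w'}$ is injective, (2) gives $P_{w'1}f=P_{w'2}g$. Call this function $U\varphi$. Its norm is

$$\|U\varphi\|^2=\langle P_{w'1}f,P_{w'2}g\rangle=E[f(x_1)g(x_2)]=\|\varphi\|^2 .$$

Thus $U$ is well defined and extends to a linear isometry from $L^2(w)$ into $L^2(w')$.

We also have $\langle U\varphi,P_{w'i}h\rangle=\langle\varphi,P_{wi}h\rangle$ for all $h$. This follows from (2), using $f$ when $i\ne1$ and $g$ when $i=1$. Hence $U^*P_{w'i}=P_{wi}$, and so

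$$P_{1w'}UU^*P_{w'2}=P_{1w}P_{w2}=P_{1w'}P_{w'2}.$$

Completeness of $x_1$ and $x_2$ gives $UU^*=I$. Therefore $U$ is unitary, and

$$P_{w'i}=UP_{wi}\quad(i=1,2,3),\qquad U1=1. \tag{3}$$

Equations (2) can say no more, since every unitary $U$ preserves them. What restricts $U$ further is that conditional probabilities are nonnegative.

**Lemma 2:** Let $m\in\mathbb R^d$ be sub-Gaussian, and put $\Lambda(s)=Ee^{s\cdot m}$. Let $\psi_s$, $s\in\mathbb R^d$, be nonnegative random variables on some probability space, with

$$\psi_0=1,\qquad E\,\psi_s\psi_t=\Lambda(s+t). \tag{4}$$

Then $\psi_s=e^{s\cdot m'}$ for a random vector $m'$ distributed as $m$.

*Proof.* By (4), the map $e^{s\cdot m}\mapsto\psi_s$ extends to an isometry $V$ of complex $L^2$ spaces. Put $\psi_\zeta=Ve^{\zeta\cdot m}$ for $\zeta\in\mathbb C^d$. This is an entire $L^2$-valued function, and $\|\psi_\zeta\|^2=\Lambda(2\operatorname{Re}\zeta)$.

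Fix $a,b\in\mathbb R^d$ and an event $A$, and consider the entire function

$$F(z)=E[\,1_A\,\psi_{a+zb}\,\psi_{a-zb}\,].$$

For real $z$ the integrand is nonnegative, so $0\le F(z)\le\Lambda(2a)$ by (4). For complex $z$, the Cauchy–Schwarz inequality gives

$$|F(z)|^2\le\Lambda(2a+2b\operatorname{Re}z)\,\Lambda(2a-2b\operatorname{Re}z)\le C'e^{c'(\operatorname{Re}z)^2}.$$

By Theorem 1a, $F(1)=F(0)$. Since $A$ is arbitrary, $\psi_{a+b}\psi_{a-b}=\psi_a^2$. So $\psi_s\psi_t$ depends only on $s+t$, and

$$\psi_s\psi_t=\psi_{s+t}. \tag{5}$$

In particular $\psi_s>0$. Let $m'_k$ be the logarithm of $\psi$ at the $k$-th unit vector. Then (5) gives $\psi_s=e^{s\cdot m'}$ for rational $s$, and continuity in $L^2$ gives it for every $s$. Finally $Ee^{s\cdot m'}=\Lambda(s)$, so $m'$ is distributed as $m$. ∎

Suppose now that $m=m(w)$ is one-to-one and sub-Gaussian, and that $Ue^{s\cdot m}\ge0$ for all $s$. Lemma 2 gives $Ue^{s\cdot m}=e^{s\cdot m'}$ with $m'=m'(w')$. By density, $U\varphi(m)=\varphi(m')$ for all square-integrable $\varphi$. Since $U$ is onto, every bounded function of $w'$ is a function of $m'$, so $m'$ is one-to-one. We have proved the following theorem.

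**Theorem 2:** Let two stars with centers $w,w'$ have the same pairwise distributions on $x_1,x_2,x_3$. Let the three leaves be complete for $w'$, and let the ranges of $P_{w1}$ and $P_{w2}$ have dense intersection.

1. There is a unitary $U$ satisfying (3).

2. Suppose also that $Ue^{s\cdot m}\ge0$ for all $s$, where $m(w)$ is one-to-one and sub-Gaussian. Then $w$ and $w'$ can be relabeled so that they have the same distribution and $U$ is the identity.

The next theorem shows that the second hypothesis marks a real boundary.

**Theorem 3:** Let $x_i=w+e_i$, $i=1,2,3$, where $w,e_1,e_2,e_3$ are independent and real. Let $w$ be sub-Gaussian without atoms, and let each $e_i$ have a log-concave density $p_i$. A necessary and sufficient condition for every regular star with the same pairwise distributions to be equivalent to this one is that, for some $i$ and $j$, possibly equal,

$$Ee^{se_i}<\infty\quad\text{and}\quad Ee^{-se_j}<\infty\qquad\text{for all }s>0. \tag{6}$$

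*Proof.* Whenever $Ee^{2se_i}<\infty$, the function $e^{sx_i}$ is square-integrable and

$$P_{wi}e^{sx_i}=e^{sw}\,Ee^{se_i}. \tag{7}$$

Log-concavity ensures this for all small $|s|$. So the three ranges have dense intersection, and the given star is regular.

*Sufficiency.* Take $U$ from Theorem 2. Under (6), every real $s$ satisfies (7) for some $i$. Then $Ue^{sw}$ is a positive multiple of $P_{w'i}e^{sx_i}\ge0$. By part 2 of Theorem 2 we may take $U=I$, and (3) shows that the two stars coincide.

*Necessity.* Suppose (6) fails. After changing all signs if necessary, there is $c>0$ with $Ee^{ce_i}=\infty$ for every $i$. By log-concavity, each $e^{cu}p_i(u)$ is then nondecreasing. For bounded $f\ge0$,

$$e^{-cw}P_{wi}f=\int f(x)e^{-cx}\,e^{c(x-w)}p_i(x-w)\,dx \tag{8}$$

is therefore a nonnegative, nonincreasing function of $w$. We construct a unitary operator that keeps such functions nonnegative.

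Let $\mu$ be the distribution of $w$. The measure $e^{2cw}d\mu(w)$ has no atoms and has finite mass $L$. Its quantile function $q$ is strictly increasing on $(0,L)$. The map $(J\varphi)(u)=e^{-cq(u)}\varphi(q(u))$ is unitary from $L^2(w)$ onto $L^2(0,L)$.

Let $\lambda$ be Lebesgue measure on $(0,L)$ together with a unit atom at an extra point $*$. Define $R:L^2(0,L)\to L^2(\lambda)$ by

$$(Rh)(u)=\frac1u\int_0^u h-h(u),\qquad (Rh)(*)=L^{-1/2}\int_0^L h .$$

It is bounded by Hardy's inequality. The image of $1_{(0,t)}$ equals $(t/u)1_{u>t}$ on $(0,L)$ and $tL^{-1/2}$ at $*$. For $t\le t'$, two such images have inner product

$$tt'(1/t'-1/L)+tt'/L=t,$$

so $R$ is an isometry. If $k$ is orthogonal to all these images, then $\int_t^Lk(u)u^{-1}du+L^{-1/2}k(*)=0$ for all $t$, which forces $k=0$. So $R$ is unitary.

The operator $R$ sends nonnegative nonincreasing functions to nonnegative functions. Since $J1$ is positive and strictly decreasing, $r=RJ1$ is strictly positive. Give $w'$ the probability distribution $r^2d\lambda$, and put $U\varphi=(RJ\varphi)/r$. Then $U$ is unitary onto $L^2(w')$ and $U1=1$.

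By (8), each $UP_{wi}$ preserves nonnegativity. It also preserves constants and expectations. It is therefore the operator $P_{w'i}$ of a joint distribution of $(w',x_i)$. The star with these three links satisfies (2), and it is regular because each $UP_{wi}$ has dense range. Its center has an atom while $w$ has none, so the two stars are not equivalent. ∎

**Discussion:**

1. If $w$ is normal and all three noises are Laplace or logistic, pairs do not determine the star. If just one noise is replaced by a uniform or normal one, they do. Thus the sufficiency of pairs comes from light tails and does not require normality.

2. The theorem of [Zheng and Zhou, 2026] is the case of Lemma 2 in which $m$ is normal and $\psi_s$ is a rescaled conditional Laplace transform.

## IV. STRUCTURING CAUSAL TREES

Let $T$ be a causal tree rooted at a hidden variable. We consider two conditions, each required at every hidden $w$.

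**(C1)** Some dense subspace of $L^2(w)$ lies in the range of $P_{wi}$ for every leaf $x_i$ below $w$.

**(C2)** There is a one-to-one sub-Gaussian function $m(w)\in\mathbb R^d$ such that, for each $s\in\mathbb R^d$, we have $e^{s\cdot m}=P_{wv}f$ for some child $v$ of $w$ and some $f\ge0$ in $L^2(v)$.

Assume that $T$ satisfies (C1), so that each leaf is complete for all its ancestors. Let $T'$ be any regular tree with the same pairwise distributions. Neither condition is assumed of $T'$. We recover the topology first and the links afterwards.

*Matching the hidden variables.* For each hidden $w'$ of $T'$, choose a triplet with center $w'$ whose leaves are complete for it. Let $w=\pi(w')$ be the center of this triplet in $T$. At least two of the three leaves lie below $w$, so (C1) and Theorem 2 give a unitary $U$ satisfying (3).

Let $x_k$ be any other leaf. It shares a branch at $w$ with at most one member of the triplet, and likewise at $w'$. So some member $x_i$ is separated from it by both $w$ and $w'$. Then

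$$P_{iw'}P_{w'k}=P_{ik}=P_{iw}P_{wk}=P_{iw'}UP_{wk}.$$

Since $P_{iw'}$ is injective,

$$P_{w'k}=UP_{wk}\quad\text{for every leaf }x_k. \tag{9}$$

*A test for separation.* In $T$, a hidden variable $w$ separates two distinct leaves $x_j,x_k$ if and only if

$$P_{jk}=P_{jw}P_{wk}. \tag{10}$$

One direction is (1). For the other, suppose that (10) holds and $w$ does not separate them. The paths between $x_j$, $x_k$ and $w$ then meet at a hidden $v\ne w$. One of the two leaves lies below $v$, and by taking adjoints we may assume it is $x_j$. Equation (10) reads

$$P_{jv}P_{vk}=P_{jv}P_{vw}P_{wk}.$$

As $P_{jv}$ is injective, $P_{vk}=P_{vw}P_{wk}$. Applying this to $f$ and taking the inner product with $P_{vk}f$ gives $\|P_{vk}f\|^2=\|P_{wk}f\|^2$ for all $f$. This contradicts Lemma 1.

*The topology.* If $w'$ separates two leaves in $T'$, then (9) implies (10), so $\pi(w')$ separates them in $T$. Hence $\pi$ carries the center of every triplet in $T'$ to its center in $T$. By a), $\pi$ is onto the hidden nodes of $T$.

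Suppose that $\pi(v')=\pi(w')$ with $v'\ne w'$. Then (9) gives $\|P_{v'k}f\|=\|P_{w'k}f\|$ for all $k$ and $f$, contrary to Lemma 1 in $T'$. So $\pi$ is a bijection.

Conversely, let $\pi(w')$ separate two leaves, and add a leaf from a third branch at $\pi(w')$. By injectivity, the center of this triplet in $T'$ is $w'$, so $w'$ also separates the two leaves. Thus $w'$ and $\pi(w')$ divide the leaves into the same branches. A tree without nodes of degree two is determined by the splits of its leaves [Semple and Steel, 2003]. The two topologies therefore coincide, with hidden nodes matched by $\pi$.

*The links.* Write $U_w$ for the unitary in (9), and put $U_v=I$ when $v$ is a leaf. For every child $v$ of $w$,

$$U_wP_{wv}=P_{w'v'}U_v . \tag{11}$$

For a leaf this is (9). For hidden $v$, take a leaf $x_k$ below $v$. Both sides of (11), composed with $P_{vk}$, equal $P_{w'k}$, and $P_{vk}$ has dense range.

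Now assume (C2), and proceed from the leaves toward the root. Suppose that every child $v$ of $w$ has been relabeled so that $U_v=I$. For each $s$, take $v$ and $f$ from (C2). By (11),

$$U_we^{s\cdot m}=U_wP_{wv}f=P_{w'v'}f\ge0 .$$

By part 2 of Theorem 2, we can relabel $w$ and $w'$ so that $U_w=I$. When the root has been reached, (11) says that corresponding links have the same bivariate distributions. These determine the joint distribution of a tree. This establishes our main result.

**Theorem 4:** Let $T$ be a rooted causal tree satisfying (C1), and let $T'$ be any regular causal tree with the same pairwise leaf distributions.

1. $T$ and $T'$ have the same topology.

2. If $T$ also satisfies (C2), then $T$ and $T'$ are equivalent.

Call a rooted causal tree *additive* if its variables are real and each child $v$ of a node $w$ is given by

$$v=g_v(w)+e_v,$$

where the root and all the noises $e_v$ are independent.

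**Theorem 5:** An additive tree satisfies (C1) and (C2) in each of the following cases.

1. *Linear links.* Each $g_v(w)=a_vw$ with $a_v\ne0$. The root and the noises of hidden variables are sub-Gaussian. The noise $e$ of each leaf has $Ee^{se}<\infty$ for all real $s$.

2. *Nonlinear links.* The root and the noises are bounded, with otherwise arbitrary distributions. Each $g_v$ is real-analytic with nonvanishing derivative near $I_w$, the smallest closed interval supporting its parent $w$.

Such a tree is itself regular if it is normal, or if every hidden variable has at least three children.

*Proof.* In case 1, every hidden $w$ is sub-Gaussian. Each node $v$ below $w$ has the form $aw+e$, where $a\ne0$ and $e$ is independent of $w$ with all exponential moments. The nonnegative function $f(v)=e^{sv/a}/Ee^{se/a}$ satisfies $P_{wv}f=e^{sw}$. This gives both conditions.

In case 2, condition (C2) holds with $m=g_v(w)$ for any one child $v$, using $f(v)=e^{sv}/Ee^{se_v}$. For (C1) take the functions analytic near $I_w$, which include the polynomials and so are dense.

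Let $\varphi$ be such a function and let $v$ be a child of $w$. Then $\varphi\circ g_v^{-1}$ is holomorphic on a convex complex neighborhood $\Omega$ of $g_v(I_w)$. Theorem 1c, applied to the distribution of $e_v$, gives $f\in H(\Omega+K)$ with

$$Ef(u+e_v)=\varphi(g_v^{-1}(u)),\qquad u\in g_v(I_w).$$

The real part of $f$ is real-analytic near $I_v=g_v(I_w)+K$, and $P_{wv}$ sends it to $\varphi$. Repeating this step along a path reaches any leaf below $w$.

If $w$ has three children, (C1) supplies three complete leaves with center $w$. In a normal tree, b) makes all link correlations nonzero. Every leaf then has the form $aw+e$ as above, for every hidden $w$, so every leaf is complete for $w$. ∎

Assumptions b) and c) are mild for these trees. Two leaves are both complete for their lowest common ancestor, so b) holds whenever the root is nonconstant. Assumption c) holds, for example, if the root and the hidden noises each have a density that is positive exactly on an interval. Conditions (C1) and (C2) are also unaffected by one-to-one distortions of the leaves.

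For normal pairs we need not even assume that a normal tree fits their correlations.

**Theorem 6:** A regular causal tree whose leaves are real and pairwise normal is equivalent to a jointly normal tree.

*Proof.* Standardize the leaves. Their correlations $\rho_{ij}$ are nonzero by b). Put $\varepsilon_s(x)=e^{sx-s^2/2}$, so that

$$P_{ij}\varepsilon_s=\varepsilon_{\rho_{ij}s},\qquad E\,\varepsilon_s(x_i)\varepsilon_t(x_j)=e^{\rho_{ij}st}.$$

Let $w$ be the center of three complete leaves $x_1,x_2,x_3$. Injectivity of $P_{3w}$ gives $P_{w1}\varepsilon_t=P_{w2}\varepsilon_{t\rho_{13}/\rho_{23}}$. Hence

$$\langle P_{w1}\varepsilon_s,P_{w1}\varepsilon_t\rangle=e^{\kappa st},\qquad \kappa=\rho_{12}\rho_{13}/\rho_{23}\neq0.$$

Jensen's inequality at $s=t$ shows that $\kappa>0$. Apply Lemma 2 to $\psi_s=e^{s^2/2}P_{w1}\varepsilon_{s/\sqrt\kappa}$. It gives a standard normal $z_w$, a function of $w$, with $P_{w1}\varepsilon_s=\varepsilon_{s\sqrt\kappa}(z_w)$. These functions span a dense subspace of $L^2(w)$ because $x_1$ is complete, so $z_w$ is one-to-one.

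We claim that every leaf $x_k$ satisfies

$$P_{wk}\varepsilon_s=\varepsilon_{sr_{kw}}(z_w)\quad\text{for all } s,\text{ with some } r_{kw}\ne0. \tag{12}$$

If (12) holds for $x_i$ and $w$ separates $x_k$ from $x_i$, then $\langle P_{wk}\varepsilon_s,\varepsilon_{tr_{iw}}(z_w)\rangle=e^{\rho_{ik}st}$ for all $t$. By density, (12) holds for $x_k$ with $r_{kw}=\rho_{ik}/r_{iw}$. Starting from $x_1$, this reaches $x_2$ and then every leaf.

By (12), the pair $(x_k,z_w)$ has a normal Laplace transform. For adjacent hidden $v,w$, take $x_k$ on the side of $v$. Then (1) and (12) give

$$E[\varepsilon_{sr_{kv}}(z_v)\mid w]=\varepsilon_{sr_{kw}}(z_w),$$

so $(z_v,z_w)$ is normal too. All links are normal, and hence so is the tree. ∎

In particular, a pairwise normal triplet has a regular star decomposition of any kind if and only if it is jointly normal and $0<\rho_{ij}\rho_{ik}/\rho_{jk}\le1$ for all distinct $i,j,k$.

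A non-normal tree in which some hidden variable has only two children need not be regular. For bounded linear trees we can cover this case as well, and recover the direction of the links.

**Theorem 7:** Let $T$ be an additive tree with nonzero linear links, and with bounded root and noises. Let $T'$ be any rooted causal tree in which each leaf is complete for its ancestors. If the pairwise leaf distributions agree, then $T$ and $T'$ are equivalent and have the same root.

*Proof.* Let $w$ and $w'$ be the lowest common ancestors of $x_i,x_j$ in the two trees. After rescaling these leaves, $x_i=w+\eta_i$ and $x_j=w+\eta_j$, with $w,\eta_i,\eta_j$ independent and bounded. Put $G_i(z)=Ee^{z\eta_i}$.

If $G_i$ has a zero of order greater than $k$ at $z_0$, then $P_{wi}$ annihilates $x_i^ke^{z_0x_i}$. So does $P_{ji}=P_{jw'}P_{w'i}$, and hence so does $P_{w'i}$. Therefore

$$\psi_{i,z}=P_{w'i}e^{zx_i}/G_i(z)$$

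is an entire $L^2$-valued function. Define $\psi_{j,z}$ likewise. For real arguments both are nonnegative, and $E\psi_{i,s}\psi_{j,t}=Ee^{(s+t)w}$.

Take a real $a$ and an event $A$ of positive probability determined by $w'$. The function $F(z)=E[1_A\psi_{i,a+z}\psi_{j,a-z}]$ is entire and bounded on the real axis. Moreover,

$$F(z)\,G_i(a+z)\,G_j(a-z)=E\big[1_A\,e^{a(x_i+x_j)}e^{z(x_i-x_j)}\big],$$

where the expectation is taken in $T'$. Let $K$ be the smallest closed interval supporting $\eta_i-\eta_j$. It also supports $x_i-x_j$, so the right side has its diagram inside $K$. Theorem 1b gives $K+\Delta(F)\subset K$. Thus $F$ has type zero, and it is constant by Theorem 1a.

It follows that $\psi_{i,s}\psi_{j,t}=\psi_{i,s+t}=\psi_{j,s+t}$. As after (5), both families equal $e^{sm'}$, with $m'$ distributed as $w$. Completeness makes $m'$ one-to-one. With $w'$ labeled by $m'$, we have $P_{w'i}=P_{wi}$ and $P_{w'j}=P_{wj}$.

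By Lemma 1, the norms $\|P_{wi}f\|$ decide whether the lowest common ancestor of $x_i,x_j$ lies strictly below that of $x_i,x_k$. These comparisons therefore agree in the two trees, and they determine a rooted topology [Semple and Steel, 2003].

The label $m'$ is determined by either leaf of the pair alone. Any two pairs with lowest common ancestor $w$ are joined by a chain of such pairs sharing a leaf, so the label does not depend on the pair. Equation (11) now follows as before, with every $U$ equal to the identity. ∎

## V. CONCLUSIONS

The recovery of a whole causal tree from pairs of leaves does not depend on normality. It holds for light-tailed linear trees and for bounded trees with monotone analytic links, against regular competitors of arbitrary form. For triplets with log-concave noise it fails exactly when, on one side, all three noises have exponential tails. When the observed pairs are normal, the normality of the hidden variables follows from regularity.

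These results concern exact distributions and give no sample-size bounds. We have not settled nonlinear links with unbounded noise, nor whether Theorem 7 extends to nonlinear links.
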